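# Confident-Error Control in Polynomial Time: Matching Bounds for Norm-Bounded Softmax Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

ReliableNet (Akazan et al., 2026) minimizes cross-entropy subject to a budget $\alpha$ on the probability of being wrong with confidence at least $\varepsilon$. Its theory certifies feasibility but does not bound the distance from the constrained optimum. We determine how small a polynomial-time learner can make this distance. The benchmark is softmax regression with weight norms at most $B$, under an arbitrary distribution with inputs in the unit ball. The learner must meet the budget exactly, but may return a randomized predictor outside the class.

For fixed $B$ and $\varepsilon\ge 1/2$, excess loss $\Delta$ is attainable in time polynomial in the dimension, the number of classes, $1/\alpha$, $1/(1-\varepsilon)$ and $1/\Delta$. For fixed $B$, $\varepsilon<1/2$ and $\alpha\le 1/(2+2\ln\frac1{2\varepsilon})$, the optimal excess is exactly $(1-2\alpha)\ln\frac{1}{2\varepsilon}$. If the running time must also be polynomial in $B$ and $1/\alpha$, it is exactly $\ln\frac1\varepsilon$. The lower bounds hold for all learners if learning parity with noise is subexponentially hard, and unconditionally for statistical query learners. Each upper bound is attained by unconstrained training followed by a post-hoc reduction of confidence.

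## 1 Introduction

A system that sends only low-confidence predictions for review lets every confident mistake through. Akazan et al. (2026) therefore place a budget on the *Joint Confident-Wrong* (JCW) probability during training. Their method, ReliableNet, replaces the JCW indicator by a smooth majorant and applies a primal-dual iteration to the resulting nonconvex program.

Their guarantees concern feasibility. The uniform prediction is always feasible, however, so the value of a method lies in the loss it attains within the budget. They note that their stopping diagnostic does not measure this suboptimality. We ask what the best optimality guarantee is that any efficient replacement for ReliableNet could have.

One might expect a wholly negative answer, because the constraint counts points on the wrong side of a threshold, as in agnostic learning of halfspaces. The answer in fact depends on $\varepsilon$. Above one half, a model can avoid a confident error only by lowering its confidence, and the cross-entropy records the cost. This lets us replace the indicator by an analytic function at no loss. Below one half, two tied classes can both exceed the threshold. An arbitrarily small change in the logits then decides whether a confident error occurs.

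We make three contributions, all for inputs in the unit ball.

- **An algorithm.** For fixed weight norm and $\varepsilon\ge1/2$, we match the constrained optimum to any accuracy in fully polynomial time, using a randomized predictor outside the class (Theorem 4.5). The result extends to bounded tanh networks (Corollary 4.6).
- **A matching lower bound.** For $\varepsilon<1/2$ and small enough $\alpha$, the same algorithm loses $(1-2\alpha)\ln\frac1{2\varepsilon}$. Under a noisy-parity assumption, no polynomial-time learner improves this constant (Theorem 5.3). For $\varepsilon=0.3$ and $\alpha=0.05$, it is about $0.46$ nats.
- **Necessity of the restrictions.** Under the same assumption, polynomial dependence on the norm and on $1/\alpha$ raises the optimal excess to $\ln\frac1\varepsilon$ (Theorem 5.4). A fully polynomial learner that stays inside the class does not exist unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for two classes (Proposition 5.5).

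Section 2 discusses earlier work and Section 3 defines the problem. Section 4 gives the algorithm, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 State-of-the-Art

A first line of work studies *learning under probabilistic constraints*. ReliableNet uses the inner approximation of Geletu et al. (2017). Cotter et al. (2019) and Chamon et al. (2023) obtain optimality guarantees for nonconvex constrained learning given an optimization oracle. Kalan et al. (2026) derive statistical minimax rates for abstention under error constraints. Lan et al. (2026) calibrate a pretrained rule towards a safe one and prove optimality along the path between them. These works do not give an efficient method that competes with the global constrained optimum.

A second line concerns *omniprediction*. A multicalibrated predictor (Hébert-Johnson et al., 2018) can be post-processed to compete with a class under convex Lipschitz losses, but not in general under thresholded losses (Gopalan et al., 2022). The closest work to our algorithm is Hu et al. (2023), who add constraints. For nonconvex constraints they require accuracy on the level sets of every competitor, which for linear logits means auditing against halfspaces. We use their scheme of solving the constrained problem on simulated labels, and show that analytic tests suffice for JCW.

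A third line concerns the *complexity of learning halfspaces*, including reliable learning (Kalai et al., 2012). The kernel and margin methods of Shalev-Shwartz et al. (2011) and Diakonikolas et al. (2019) handle a threshold smoothed at width $\tau$ in time exponential in a power of $B/\tau$. Applied to an inner approximation, they need $\tau$ to shrink with the target accuracy. Daniely (2016) proved strong hardness of agnostic learning by interpolating parity on its central Hamming weights. Our hard instances adapt his construction.

The value one half also appears in the consistency theory of multiclass abstention (Ramaswamy et al., 2018). Relative to this literature, the new elements are the analytic interpolation in Lemma 4.1, the resulting polynomial dependence on accuracy, and the exact constants.

## 3 Problem Definition

### 3.1 Setup

Let $(X,Y)\sim P$, with $X\in\mathbb R^d$, $\|X\|_2\le1$ and $Y\in\{1,\dots,K\}$. Fix $\varepsilon\in(1/K,1)$ and $\alpha\in(0,1)$. A predictor $g$ maps an input to a probability vector, possibly using fresh random bits. Define
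$$
L(g)=\mathbb E[-\ln g_Y(X)],\qquad 
\mathrm{JCW}(g)=\Pr\{\max_j g_j(X)\ge\varepsilon,\ \arg\max_j g_j(X)\ne Y\},
$$
with ties resolved by the smallest index. For $B>0$, let $\mathcal F_B$ consist of the predictors $\mathrm{softmax}(Wx+b)$ in which each row of $W$ has Euclidean norm at most $B$ and $b\in\mathbb R^K$ is arbitrary. The benchmark is
$$
\mathrm{OPT}=\inf\{L(p):p\in\mathcal F_B,\ \mathrm{JCW}(p)\le\alpha\}.
$$
This is the population problem of Akazan et al. with a norm bound in place of weight decay. Every member of $\mathcal F_B$ that is feasible for their inner approximation has loss at least $\mathrm{OPT}$.

We write $H$ for entropy, $\mathrm{KL}$ for relative entropy, $\mathrm{kl}$ for its Bernoulli version, and $e_j$ for the standard basis vectors. Put
$$
\bar\varepsilon=\max\{\varepsilon,\tfrac12\},\qquad q_0=1-\bar\varepsilon,\qquad c=\ln(\bar\varepsilon/\varepsilon),\qquad
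\Gamma=\begin{cases}(1-2\alpha)c,&2\alpha(1+c)\le1,\\ c,&\text{otherwise.}\end{cases}
$$
In particular, $\Gamma=0$ whenever $\varepsilon\ge1/2$.

### 3.2 Efficient Learning Under the Constraint

A learner has *excess* $E$ if, for every $P$, it returns with probability at least $2/3$ a predictor satisfying
$$
\mathrm{JCW}(g)\le\alpha,\qquad L(g)\le\mathrm{OPT}+E.
$$
Running time includes the time to evaluate $g$. In upper bounds we count arithmetic operations and ignore numerical rounding. A *statistical query* (SQ) learner accesses $P$ only by requesting expectations of $[-1,1]$-valued functions, which are answered to within a tolerance.

For $S\subseteq\{1,\dots,n\}$ and $u\in\{\pm1\}^n$, let $\chi_S(u)=\prod_{i\in S}u_i$.

**Assumption 3.1 (Learning parity with noise).** Fix any $\nu\in(0,1/2)$. Let $S$ be a uniformly random nonempty set. Consider examples $(u,\chi_S(u))$ with $u$ uniform and the label flipped independently with probability $\nu$. No algorithm running in time $2^{O(\sqrt n\log n)}$ distinguishes these, with constant advantage, from examples with uniformly random labels.

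For comparison, the algorithm of Blum et al. (2003) takes time $2^{O(n/\log n)}$. We call a task *intractable* in a list of parameters if both of the following hold:

- Under Assumption 3.1, no learner solves it in time polynomial in those parameters.
- Unconditionally, no SQ learner solves it with polynomially many queries of inverse-polynomial tolerance.

### 3.3 Properties of the JCW Constraint

Let $J(p)=\Pr\{p_j(X)>\bar\varepsilon\text{ for some }j\ne Y\}$. A class with probability above $\bar\varepsilon\ge1/2$ is the predicted class, so $J(p)\le\mathrm{JCW}(p)$. In this subsection $\delta\in(0,1/2)$.

**Lemma 3.2 (Bounded logits).** Let $R=3B+\ln(K/\delta)$. For every $p\in\mathcal F_B$ there is $p'\in\mathcal F_B$, with intercepts and logits in $[-R,R]$, such that $L(p')\le L(p)+\delta$ and $J(p')\le J(p)$.

*Proof.* Shift the intercepts so that the largest is $0$. The softmax denominator is then at least $e^{-B}$. Raise every intercept below $-2B-\ln(K/\delta)$ to that value. Each raised term is at most $e^{-B}\delta/K$, so the denominator grows by a factor at most $1+\delta$. No numerator decreases, which gives the loss bound. Raised classes have probability at most $\delta/K<\bar\varepsilon$, and the other probabilities do not increase. ∎

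For $a\in(0,1)$ define
$$
D(a)=\mathrm{kl}(a\|q_0)\,\mathbf 1\{a<q_0\},\qquad 
C(a)=D(a)+\Big(\ln\frac{\min\{1-a,\bar\varepsilon\}}{\varepsilon}\Big)_+ .
$$
Both functions are nonincreasing, with $D\le\ln(1/\bar\varepsilon)<1$ and $C\le D+c\le\ln K$.

**Lemma 3.3 (Capping).** Given a probability vector $v$ with largest entry $1-a$, one can compute a probability vector $\mathrm{cap}(v)$ with entries in $[\delta/K,\varepsilon)$ and $\mathrm{KL}(v\|\mathrm{cap}(v))\le C(a)+2\delta$.

*Proof.* We use three steps.

1. If $a<q_0$, lower the largest entry to $\bar\varepsilon$ and multiply the others by $q_0/a$. This costs $D(a)$. The largest entry is now $\min\{1-a,\bar\varepsilon\}$.
2. If the largest entry $s$ exceeds $\varepsilon$, multiply the vector by $\varepsilon/s$. Add back the missing mass without letting any entry exceed $\varepsilon$, which is possible since $K\varepsilon>1$. The loss of each label grows by at most $\ln(s/\varepsilon)$.
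3. Mix with the uniform vector, giving it weight $\delta$. The loss of each label grows by at most $2\delta$, and all entries now lie in $[\delta/K,\varepsilon)$. ∎

## 4 Methodology

### 4.1 An Exact Analytic Approximation

ReliableNet bounds the failure indicator from above and sharpens the bound by sending a smoothing level to zero. We bound it from below by a function of bounded steepness, chosen so that the competitor's own cross-entropy pays for the deficit.

**Lemma 4.1 (Analytic interpolation).** For every $a\in(0,q_0)$ there is an entire function $G_a$, real on the real line, such that
$$
D(a)\,\mathbf 1\{q\ge q_0\}\le G_a(q)\le\mathrm{kl}(a\|q)\qquad\text{for all }q\in(0,1). \tag{1}
$$
Moreover, $|G_a(q)|\le21/q_0$ on the complex disc $|q-\frac12|\le\frac12$.

*Proof.* Let $\omega(u)=1/(u(1-u))$, so that $\mathrm{kl}(a\|q)=\int_a^q(u-a)\omega(u)\,du$. For $t\ge0$ set
$$
\omega_t(u)=\omega(q_0)e^{t(1-u/q_0)},\qquad I(t)=\int_a^{q_0}(u-a)\big(\omega_t(u)-\omega(u)\big)\,du .
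$$
Since $\omega$ is strictly decreasing on $(0,1/2]$, we have $I(0)<0$.

Substitute $u=q_0z$ and $a=q_0s$. For $z\in[s,1]$ we have $\omega(u)/\omega(q_0)\le1/z$ and $(z-s)/z\le1-s$. Using $e^{3(1-z)}\ge1+3(1-z)$,
$$
\frac{I(3)}{q_0^2\,\omega(q_0)}\ge\int_s^1(z-s)(1-z)\Big(3-\frac1z\Big)dz\ge3\cdot\frac{(1-s)^3}{6}-\frac{(1-s)^3}{2}=0 .
$$
Choose $t\in(0,3]$ with $I(t)=0$, and define $G_a(q)=\int_a^q(u-a)\omega_t(u)\,du$. This function is nonnegative, increases for $q>a$, and equals $D(a)$ at $q_0$. The first inequality in (1) follows.

The function $\ln\omega_t-\ln\omega$ is strictly concave on $(0,1)$ and vanishes at $q_0$. Because $I(t)=0$, it has another zero $q_1\in(a,q_0)$. It is therefore positive on $(q_1,q_0)$ and negative outside $[q_1,q_0]$.

The derivative of $G_a(q)-\mathrm{kl}(a\|q)$ is $(q-a)(\omega_t(q)-\omega(q))$. Its signs on $(0,a)$, $(a,q_1)$, $(q_1,q_0)$ and $(q_0,1)$ are $+,-,+,-$. The difference is thus maximized at $a$ or $q_0$, and it vanishes at both points. This proves the second inequality.

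Finally, on the disc we have $\operatorname{Re}u\ge0$, so $|\omega_t(u)|\le2e^3/q_0$. Integrating along the segment from $a$ to $q$, whose length is at most $1$, gives $|G_a(q)|\le e^3/q_0$. ∎

### 4.2 Training and Thresholding

Given $\Delta,\rho\in(0,1)$, set $\delta=\Delta/(10K)$, take $R$ from Lemma 3.2, and let
$$
U=\frac{21}{q_0\delta},\qquad N=\Big\lceil\Big(\frac{8K(R+U/\alpha)}{\delta}\Big)^2\Big\rceil,\qquad\vartheta=\frac{2K}{N}.
$$
Since $1\le\ln N\le\sqrt N$,
$$
4(R+U/\alpha)\,\vartheta\ln N\le\delta. \tag{2}
$$
Draw the random features $\varphi_1,\dots,\varphi_M$ of Lemma A.1, with $m=K$ and $\eta=N^{-2}$. With $T$ from that lemma, put $\gamma=1/(N^2T\sqrt d)$.

We round a probability vector $v$ to $\bar v$ by setting $\bar v_j=(1+\lfloor(N-K)v_j\rfloor)/N$ and adding the missing mass to the first entry. Then $\bar v_j\ge\max\{1/N,(1-K/N)v_j\}$, so $\|v-\bar v\|_1\le\vartheta$. Let $k(v)=\arg\max_j\bar v_j$ and $a(v)=1-\max_j\bar v_j$. The pair $(k(v),a(v))$ is the *cell* of $v$, and there are at most $K(N-1)$ cells.

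We use three families of tests $h(x,v)\in[-1,1]^K$:

- **(T1)** $e_j$ and $x_ie_j$, for all $i$ and $j$.
- **(T2)** $\mathbf 1\{k(v)=k,a(v)=a\}\,\varphi(x)\,e_k$, for every cell and every $\varphi\in\{1,\varphi_1,\dots,\varphi_M\}$.
- **(T3)** $\mathbf 1\{a(v)=a\}\ln\bar v/\ln N$ and $\mathbf 1\{a(v)=a\}\ln\mathrm{cap}(\bar v)/\ln N$, for every $a$, with logarithms taken entrywise.

For a predictor $v(\cdot)$, define $\mathrm{Res}(h)=\mathbb E\langle e_Y-v(X),h\rangle$. Define $\overline{\mathrm{Res}}(h)$ in the same way with $\bar v(X)$ subtracted from $e_Y$. The two differ by at most $\vartheta\|h\|_\infty$.

**Algorithm 1.**

1. Initialize $v$ to the uniform predictor.
2. Estimate $\mathrm{Res}(h)$ to within $\gamma/4$ for every test. If some estimate has absolute value above $3\gamma/4$ and sign $s$, replace $v(x)$ by the Euclidean projection of $v(x)+\frac{s\gamma}{2K}h(x,v(x))$ onto the simplex, and repeat this step.
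3. Let $A=a(v(X))$. Estimate each $\Pr\{A=a\}$ to within $\gamma$ by some $\hat\mu_a\ge0$.
4. Choose $\hat\pi(a)\in[0,1]$ to minimize $\sum_a\hat\mu_a(1-\hat\pi(a))C(a)$ subject to $\sum_a\hat\mu_a\hat\pi(a)a\le(1-\delta)\alpha$.
5. On input $x$, predict $\bar v(x)$ with probability $\hat\pi(a(v(x)))$, and $\mathrm{cap}(\bar v(x))$ otherwise.

Step 2 is the standard multicalibration loop (Hébert-Johnson et al., 2018; Dwork et al., 2021) and imposes no JCW constraint. Step 4 is a fractional knapsack problem. Since $C(a)/a$ is nonincreasing, it is solved by a confidence threshold that randomizes on at most one level.

**Lemma 4.2 (Termination).** If all estimates are accurate, Step 2 makes at most $4K/\gamma^2$ updates and ends with
$$
|\mathrm{Res}(h)|\le\gamma\quad\text{for every test }h. \tag{3}
$$

*Proof.* At an update, $s\,\mathrm{Res}(h)\ge\gamma/2$ and $\|h\|_2^2\le K$. Projection does not increase the distance to $e_Y$. Hence $\mathbb E\|e_Y-v(X)\|_2^2$, initially at most $1$, falls by at least $\gamma^2/(2K)-\gamma^2/(4K)$. The stopping rule gives (3). ∎

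### 4.3 Comparison with the Constrained Optimum

For $F\in\{D,C\}$, define
$$
V_F=\min\big\{\mathbb E[(1-\pi(A))F(A)]:\ 0\le\pi\le1,\ \mathbb E[\pi(A)A]\le\alpha\big\}.
$$

**Proposition 4.3 (Lower bound on the benchmark).** With probability at least $1-\rho/2$ over the features, every $v$ satisfying (3) also satisfies
$$
\mathrm{OPT}\ge\mathbb EH(\bar v(X))+V_D-4\delta .
$$

*Proof.* By Lemma 3.2, fix $p=\mathrm{softmax}(f)$, with $f=Wx+b$, such that $L(p)\le\mathrm{OPT}+2\delta$, $J(p)\le\alpha$ and $|f_j|,|b_j|\le R$.

*Approximation.* For each cell $(k,a)$ with $a<q_0$, let
$$
F_{k,a}(z)=\frac{q_0}{21}\,G_a\big(1-\mathrm{softmax}(z+b)_k\big).
$$
If $\|\operatorname{Im}z\|_\infty<\pi/4$, then $Z=\sum_{j\ne k}e^{z_j+b_j-z_k-b_k}$ has positive real part. The softmax coordinate $1/(1+Z)$ and its complement therefore lie in the disc of Lemma 4.1. So $F_{k,a}$ is holomorphic and bounded by $1$ on this region.

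By Lemma A.1, with probability at least $1-\rho/2$ there are linear combinations $\hat F_{k,a}$ of the features, each with coefficients of $\ell_1$-norm at most $T$, such that
$$
\sum_{k,a}\mathbb E|F_{k,a}(WX)-\hat F_{k,a}(X)|\le4KN\eta=2\vartheta. \tag{4}
$$
This event does not depend on $v$.

*Pointwise inequality.* Fix $\lambda\in[0,1/\alpha]$. Write $(k,A)$ for the cell of $v(X)$ and $q=1-p_k(X)$. If $D(A)\ge\delta$, put
$$
m=\min\{D(A),\lambda A\},\qquad r=G_A(q)/D(A)\in[0,U].
$$
Otherwise put $m=r=0$. Data processing and (1) give $\mathrm{KL}(\bar v\|p)\ge\mathrm{kl}(A\|q)\ge mr$. Hence
$$
-\ln p_Y=H(\bar v)+\mathrm{KL}(\bar v\|p)-\langle e_Y-\bar v,f\rangle\ge H(\bar v)+mr-\langle e_Y-\bar v,f\rangle .
$$
When $m>0$, (1) also gives $\mathbf 1\{p_k>\bar\varepsilon\}\ge1-r$. Let $h=(m/A)(1-r)e_k$. Since $m/A\le\lambda$ and $\mathbf 1\{Y\ne k\}=A-\langle e_Y-\bar v,e_k\rangle$,
$$
\lambda\mathbf 1\{Y\ne k,\ p_k>\bar\varepsilon\}\ge\frac mA(1-r)\mathbf 1\{Y\ne k\}=m(1-r)-\langle e_Y-\bar v,h\rangle .
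$$
The terms $mr$ cancel when we add the two inequalities. Taking expectations,
$$
L(p)+\lambda\alpha\ge\mathbb EH(\bar v)+\mathbb E\min\{D(A),\lambda A\}-\delta-\overline{\mathrm{Res}}(f)-\overline{\mathrm{Res}}(h). \tag{5}
$$

*Residuals.* The function $f$ is a combination of tests (T1) with coefficients of $\ell_1$-norm at most $2KR\sqrt d$. Thus $|\overline{\mathrm{Res}}(f)|\le2KR\sqrt d\,\gamma+R\vartheta\le2R\vartheta$.

On each cell with $D(a)\ge\delta$, the function $r$ equals $F_{k,a}(WX)$ times a constant at most $U$. Replacing $F_{k,a}$ by $\hat F_{k,a}$ changes $\mathrm{Res}(h)$ by at most $2\vartheta U/\alpha$, by (4). The result is a combination of tests (T2) with coefficients of $\ell_1$-norm at most $2KNUT/\alpha$, so its residual is at most $\vartheta U/\alpha$ in absolute value. Rounding contributes at most another $\vartheta U/\alpha$. By (2), the two residuals in (5) total at most $\delta$.

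*Duality.* Linear programming duality gives
$$
V_D=\max_{\lambda\ge0}\big(\mathbb E\min\{D(A),\lambda A\}-\lambda\alpha\big).
$$
Since $D<1$, the maximum is attained in $[0,1/\alpha]$. Using this $\lambda$ in (5) gives $L(p)\ge\mathbb EH(\bar v)+V_D-2\delta$. ∎

**Lemma 4.4 (Thresholds below one half).** $V_C\le V_D+\Gamma$.

*Proof.* The inequality $C\le D+c$ settles every case except $\varepsilon<1/2$ with $2\alpha(1+c)\le1$. In that case let $\pi$ attain $V_D$. We may take $\pi(a)=0$ for $a\ge1/2$, where $D$ vanishes. Put $\mu=\mathbb E\pi(A)$. If $\mu\ge2\alpha$, the same $\pi$ gives $V_C\le V_D+(1-\mu)c\le V_D+\Gamma$.

Otherwise let $s=(2\alpha-\mu)/(1-\mu)\le2\alpha$ and
$$
\pi'(a)=\pi(a)+(1-\pi(a))\,s\min\{1,1/(2a)\}.
$$
This is feasible, because $\mathbb E[\pi'(A)A]\le\mu/2+s(1-\mu)/2=\alpha$. We claim that
$$
\big(1-s\min\{1,1/(2a)\}\big)\big(C(a)-D(a)\big)\le(1-s)c .
$$
For $a\le1/2$ this is an equality. For $a=(1+z)/2$ with $z>0$, the left side is at most $(1-s+sz)(c-z)_+$. This vanishes if $z\ge c$. If $z<c$, it equals $(1-s)c-z\,(1-s(1+c-z))$, and the claim follows from $s(1+c)\le1$.

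Since $\pi'\ge\pi$, the claim gives $V_C\le V_D+(1-\mu)(1-s)c=V_D+(1-2\alpha)c$. ∎

### 4.4 Feasibility and Optimality

**Theorem 4.5 (Upper bound).** Let $\Lambda=K(1+B)/(\alpha\Delta(1-\varepsilon))$. For every $P$ with inputs in the unit ball, Algorithm 1 returns with probability at least $1-\rho$ a randomized predictor satisfying
$$
\mathrm{JCW}(g)\le\alpha,\qquad L(g)\le\mathrm{OPT}+\Gamma+\Delta .
$$
Its running time and sample size are $\mathrm{poly}(d,1/\rho)\,\Lambda^{O(1+B^2)}$. It can be run as an SQ learner with the same bound on the number of queries and the inverse tolerance.

*Proof.* We have $N=\Lambda^{O(1)}$ and $T=\Lambda^{O(1+B^2)}$. The number of tests, the number of updates and $1/\gamma$ therefore obey the stated bound. We abort if the bound of Lemma 4.2 is exceeded, and evaluate $v$ by replaying its updates. Every estimate is a statistical query. With fresh samples, Hoeffding's inequality makes all of them accurate with probability at least $1-\rho/2$. We work on this event and that of Proposition 4.3.

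*Feasibility.* Capped predictions are never confident. Using (T2) with $\varphi=1$, and then (2),
$$
\mathrm{JCW}(g)\le\mathbb E[\hat\pi(A)A]-\overline{\mathrm{Res}}(\hat\pi(A)e_k)\le(1-\delta)\alpha+N\gamma+KN\gamma+\vartheta\le(1-\delta)\alpha+2\vartheta\le\alpha .
$$

*Loss.* Let $\ell=-\hat\pi(A)\ln\bar v-(1-\hat\pi(A))\ln\mathrm{cap}(\bar v)$, so that $L(g)=\mathbb E\langle\bar v,\ell\rangle+\overline{\mathrm{Res}}(\ell)$. Tests (T3) and (2) give $|\overline{\mathrm{Res}}(\ell)|\le(N\gamma+\vartheta)\ln N\le\delta$. By Lemma 3.3,
$$
L(g)\le\mathbb EH(\bar v)+\mathbb E[(1-\hat\pi(A))C(A)]+3\delta .
$$
If $\pi$ attains $V_C$, then $(1-2\delta)\pi$ is feasible in Step 4, because $N\gamma\le\alpha\delta$. The middle term is therefore at most $V_C+(2\delta+2N\gamma)\ln K\le V_C+4\delta\ln K$. Proposition 4.3 and Lemma 4.4 now give
$$
L(g)\le\mathrm{OPT}+\Gamma+(7+4\ln K)\delta\le\mathrm{OPT}+\Gamma+\Delta.\qquad∎
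$$

**Corollary 4.6 (Bounded tanh networks).** Consider tanh networks with at least one hidden layer, arbitrary intercepts and a softmax output. Suppose the first weight matrix has $m$ rows of Euclidean norm at most $B_1$, and the $l$-th, for $l\ge2$, has rows of $\ell_1$-norm at most $B_l$. Assume all $B_l\ge1$. Theorem 4.5 holds with this class as the benchmark, with $B=\prod_l(2B_l)$ and $m\Lambda$ in place of $\Lambda$, after the change of tests described below.

*Proof.* Let $W$ be the first weight matrix multiplied by $B/B_1$, and regard the network as a function of $z=Wx$. For $|\operatorname{Im}\zeta|\le1/2$ we have $|\tanh\zeta|\le1$ and $|\operatorname{Im}\tanh\zeta|\le\tan|\operatorname{Im}\zeta|\le2|\operatorname{Im}\zeta|$. By induction over layers, all pre-activations and logits have imaginary part at most $1/4$ in absolute value when $\|\operatorname{Im}z\|_\infty\le1/2$.

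Let $b$ be the output intercept. The functions $F_{k,a}$ and $(f_j-b_j)/B$ are then holomorphic and bounded by $1$ on this tube, and there are at most $KN$ of them. Draw the features for $m$ rows, so that (4) holds with all these functions included. Replace (T1) by the tests $\varphi(x)e_j$, for $\varphi\in\{1,\varphi_1,\dots,\varphi_M\}$.

Lemma 3.2 used only $|f_j-b_j|\le B$, so it still applies. We now have $|\overline{\mathrm{Res}}(f)|\le2B\vartheta+K(BT+R)\gamma+R\vartheta\le4R\vartheta$, which (2) allows. The rest of the proof is unchanged. ∎

## 5 Lower Bounds

### 5.1 Hard Distributions

Fix $\nu\in[0,1/2)$ and $\beta\in(0,1/2]$, and put $s(1)=1$, $s(2)=-1$. For nonempty $S$, define $P_S$ as follows. Take $Y=2$ with probability $\beta$, and $Y=1$ otherwise. Given $Y$, draw $u\in\{\pm1\}^n$ with density
$$
1+(1-2\nu)s(Y)\chi_S(u)
$$
relative to the uniform distribution. Thus $\chi_S(u)\ne s(Y)$ with conditional probability $\nu$. Under the null distribution $P_0$, the label has the same law, while $u$ is uniform and independent of it.

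The learner observes $X=d^{-1/2}(\chi_I(u))_{|I|\le r}$, padded with zeros to dimension $d$. By Parseval's identity, a polynomial $Q(u)$ of degree at most $r$ equals $\langle w,X\rangle$ for some $w$ with $\|w\|_2=\sqrt d\,\|Q\|_{L^2}$.

**Lemma 5.1 (From learning to testing).** Let $\Psi(p,y)\in[0,\Psi_{\max}]$ be efficiently computable, and suppose
$$
(1-\beta)\Psi(p,1)+\beta\Psi(p,2)\ge t\quad\text{for every probability vector }p. \tag{6}
$$
Suppose a learner, on every $P_S$, returns with probability at least $2/3$ a predictor with $\mathbb E\Psi(g(X),Y)\le t-\kappa$. Let $d$, $\Psi_{\max}$, $1/\beta$ and $1/\kappa$ be at most $2^{O(\sqrt n\log n)}$.

1. If $\nu>0$ is fixed and Assumption 3.1 holds, the learner does not run in time $2^{O(\sqrt n\log n)}$.
2. If it is an SQ learner and $n$ is large, it uses more than $2^{n/4}$ queries or a tolerance below $2^{-n/4}$.

*Proof.* For the first claim, draw $Y$ and then draw parity examples until one has label $s(Y)$. This samples $P_S$ from noisy parities and $P_0$ from random labels. Run the learner and estimate $\mathbb E\Psi$ on fresh data to within $\kappa/3$, with failure probability at most $0.1$. Accept if the estimate is below $t-\kappa/2$. This accepts $P_S$ with probability at least $0.6$. By (6), it accepts $P_0$ with probability at most $0.1$.

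For the second claim we use the argument of Blum et al. (1994). The functions $s(Y)\chi_S(u)$ are orthonormal under $P_0$. By Bessel's inequality, the mean of a query under $P_S$ differs from its null mean by more than $2^{-n/4}$ for at most $2^{n/2}$ sets $S$.

Answer every query with its null mean whenever this is valid. Append the query $\Psi(g(x),y)/\Psi_{\max}$, averaged over the random bits of $g$. For each setting of the learner's random bits, all null answers are valid except for at most $(2^{n/4}+1)2^{n/2}=o(2^n)$ sets $S$. For the remaining sets, $\mathbb E_{P_S}\Psi\ge t-\Psi_{\max}2^{-n/4}>t-\kappa$. Averaging over $S$ contradicts the success probability. ∎

The next lemma is a one-sided version of the interpolation used by Daniely (2016).

**Lemma 5.2 (One-sided interpolation).** Fix $\nu>0$. There are $r=O(\sqrt n)$ and $n\le d\le2^{O(\sqrt n\log n)}$ with the following property. For every nonempty $S$ there is $Q_S=\langle w_S,X\rangle$ such that:

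1. $|Q_S|\le d$ and $\|w_S\|_2\le d^{3/2}$;
2. at every point, $Q_S=\chi_S$ or $Q_S\ge1$;
3. $\Pr_{P_S}\{Q_S\ne s(Y)\mid Y\}\le3\nu$.

*Proof.* Let $Z=|\{i\in S:u_i=-1\}|$, so that $\chi_S=(-1)^Z$. By Hoeffding's inequality, some set $I\subseteq\{0,\dots,n\}$ of size $O(\sqrt n)$ contains $Z$ with uniform probability at least $1-\nu$. The Lagrange interpolant $P_I$ of $(-1)^z$ on $I$ is bounded on $\{0,\dots,n\}$ by $h=|I|n^{|I|}$. Set
$$
Q_S=P_I(Z)+(h+1)\prod_{i\in I}(Z-i)^2 .
$$
This equals $\chi_S$ when $Z\in I$ and is at least $1$ otherwise. Its degree is $O(\sqrt n)$ and its absolute value is at most $2^{O(\sqrt n\log n)}$. Choose $d$ to exceed this bound, the number of monomials, and $n$. The conditional density of $u$ is at most $2$, so $\Pr_{P_S}\{Z\notin I\mid Y\}\le2\nu$. Label noise adds $\nu$. ∎

### 5.2 Thresholds Below One Half

**Theorem 5.3 (Matching lower bound).** Fix $K\ge3$, $\varepsilon\in(1/K,1/2)$, $\alpha\in(0,1/2)$, $B>0$ and $\Delta>0$. Learning with excess
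$$
(1-2\alpha)\ln\frac1{2\varepsilon}-\Delta
$$
is intractable in $d$. In particular, the constant $\Gamma$ in Theorem 4.5 is optimal, in the sense of Section 3.2, when $2\alpha(1+c)\le1$.

*Proof.* Take $\beta=1/2$ and $\nu=\alpha/3$. Consider the logits
$$
f_1=Bd^{-3/2}Q_S,\qquad f_2=0,\qquad f_j=-n\quad(j\ge3).
$$
They define a member of $\mathcal F_B$ that misclassifies with probability at most $3\nu=\alpha$, and so is feasible. Since $|f_1|\le B/\sqrt d$, we obtain $\mathrm{OPT}\le\ln2+o(1)$.

Let $\mathrm{cw}(p,y)$ be the indicator that $p$ is confident and wrong on $y$. Put
$$
\Psi(p,y)=\min\{-\ln p_y,\,2\ln K\}+2c\,\mathrm{cw}(p,y),\qquad t=\ln(1/\varepsilon)=\ln2+c .
$$
We check (6). If $p$ is not confident, both truncated losses are at least $t$. If $p$ is confident, it is wrong on at least one of the labels $1,2$, which contributes $c$. The average truncated loss is at least $\ln2$: either one loss is truncated, or we use $p_1p_2\le1/4$.

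A learner with the stated excess would achieve
$$
\mathbb E\Psi\le\ln2+o(1)+(1-2\alpha)c-\Delta+2c\alpha=t-\Delta+o(1).
$$
Since $\mathrm{poly}(d)=2^{O(\sqrt n\log n)}$, Lemma 5.1 applies. ∎

The competitor in this proof is confident everywhere, and only its classification margin decides whether it fails. ReliableNet encodes failure as the minimum of a confidence term and a margin term. Theorems 4.5 and 5.3 show that, at bounded norm, the computational obstruction comes from the margin term.

### 5.3 Dependence on the Weight Norm

**Theorem 5.4 (Large norms).** Fix $K\ge2$ and $\varepsilon\in(1/K,1)$.

1. Excess $\ln(1/\varepsilon)+\Delta$ is attainable in time $\mathrm{poly}(d,B,1/\Delta)$, with $\mathrm{JCW}=0$.
2. For fixed $\Delta>0$ and $\mu\ge1$, excess $\ln(1/\varepsilon)-\Delta$ is intractable in $(d,B,1/\alpha)$, even if the learner is allowed $\mathrm{JCW}\le\mu\alpha$.
3. For arbitrarily large $B$ there are $d,1/\alpha,1/\Delta\le\mathrm{poly}(B)$ for which an SQ learner with excess $\Delta$ needs a number of queries or an inverse tolerance of at least $2^{\Omega(\sqrt{B/\log B})}$.

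Thus, for SQ learners, the exponent $B^2$ in Theorem 4.5 cannot be replaced by $B^s$ with $s<1/2$.

*Proof.* For the first claim, Lemma 3.2 reduces unconstrained minimization of $L$ over $\mathcal F_B$ to a convex Lipschitz problem on a bounded set. Stochastic gradient descent solves it to accuracy $\Delta/2$ in polynomial time. Apply Steps 2 and 3 of Lemma 3.3 to every prediction. This removes all confident predictions and adds at most $\ln(1/\varepsilon)+2\delta$ to the loss. Take $\delta=\Delta/6$.

For the second claim, let $\nu$ be a small constant, and set $\beta=d^{-2}$, $\alpha=3\nu\beta$ and $B=d^2$. Use the logits
$$
f_1=\tfrac12(1+Q_S)\ln(K/\nu),\qquad f_j=0\quad(j\ge2),
$$
which define a member of $\mathcal F_B$ for large $n$. When $Q_S=-1$, the prediction is uniform and hence not confident. Otherwise the predicted class is $1$. A confident error thus requires $Y=2$ and $Q_S\ne-1$, so $\mathrm{JCW}\le\alpha$.

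Given $Y=1$, we have $Q_S\ge1$ with probability at least $1-\nu$. The loss is then at most $\nu$, and it is at most $\ln K$ otherwise. The label $Y=2$ contributes $O(\beta d)=o(1)$. Hence $\mathrm{OPT}\le\nu(1+\ln K)+o(1)$.

Put $t=\ln(1/\varepsilon)$ and
$$
\Psi(p,y)=\min\{-\ln p_y,t\}+(t/\beta)\,\mathrm{cw}(p,y). \tag{7}
$$
A vector that is not confident pays $t$ on both labels. A confident vector is wrong with probability at least $\beta$. So (6) holds. The supposed learner achieves
$$
\mathbb E\Psi\le t-\Delta+\nu(1+\ln K+3\mu t)+o(1)\le t-\Delta/2
$$
when $\nu$ is small and $n$ is large. Apply Lemma 5.1.

For the third claim, take $\nu=0$, $r=2$, $d=n^2$, $\beta=n^{-4}$ and $\Delta=1/n$. Let $Z$ be as in Lemma 5.2 and let $z_0$ be a positive odd integer closest to $|S|/2$. Use $f_1=(Z-z_0)^2\ln(Kn)$, with all other logits zero. Under the uniform distribution $\mathbb E(Z-z_0)^4=O(n^2)$, so $B=\Theta(n^2\log n)$ suffices.

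Given $Y=1$, the integer $Z$ is even and the loss is at most $1/n$. The label $Y=2$ contributes $O(n^{-2}\log n)$. Given $Y=2$, we have $Z=z_0$ with probability at least $c_0/\sqrt n$, for an absolute constant $c_0>0$. The competitor is therefore feasible for $\alpha=\beta(1-c_0/\sqrt n)$. With $\Psi$ from (7), the learner achieves $\mathbb E\Psi\le t-tc_0/\sqrt n+O(1/n)$. The SQ part of Lemma 5.1 gives the bound $2^{n/4}$. ∎

### 5.4 Training Inside the Class

Algorithm 1 returns a predictor outside $\mathcal F_B$. The following covering reduction, in the style of Amaldi and Kann (1998), shows that this is necessary.

**Proposition 5.5 (Learners that stay in the class).** Fix $K=2$, $\varepsilon\in(1/2,1)$, $B>0$ and $\mu\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner running in time $\mathrm{poly}(d,1/\alpha,1/\Delta)$ returns, for every $P$ and with probability at least $2/3$, some $p\in\mathcal F_B$ with $\mathrm{JCW}(p)\le\mu\alpha$ and $L(p)\le\mathrm{OPT}+\Delta$.

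*Proof.* Given nonempty sets $A_1,\dots,A_m\subseteq\{1,\dots,d\}$ with a hitting set $I$ of size at most $h$, it is NP-hard to find one of size at most $\mu h$ (Bellare et al., 1993).

Place mass $1-\beta$ at the origin, with label $1$. Divide mass $\beta$ equally among the $d+m$ points $e_i$ and $x_j=-|A_j|^{-1}\sum_{i\in A_j}e_i$, all with label $2$. Set $\alpha=\beta h/(d+m)$. Write the logit difference $f_1-f_2$ as $t+u(x)$, where $t=\ln\frac{\varepsilon}{1-\varepsilon}$ and $u$ is affine. A point with label $2$ is a confident error exactly when $u\ge0$ there.

Let $s=\min\{B,1\}/(4d^2)$. Give $u$ intercept $s$, weight $4ds$ on coordinates in $I$, and weight $-2s$ elsewhere. The weight norm is at most $B$, and $u$ is negative at every $x_j$ and at every $e_i$ with $i\notin I$. This predictor is feasible. With $\ell(z)=\ln(1+e^{-z})$, we obtain $\mathrm{OPT}\le\ell(t+s)+O(\beta)$.

Take $\beta$ and $\Delta$ to be small constant multiples of $s$. Then $(1-\beta)\ell(t)>\mathrm{OPT}+\Delta$, so a successful output has $u(0)>0$. For each $j$, the origin is a convex combination of $x_j$ and $\{e_i:i\in A_j\}$, so one of these points is a confident error. At most $\mu h$ of the points with label $2$ are confident errors. Select $i$ for each such $e_i$, and one element of $A_j$ for each such $x_j$. This gives a hitting set of size at most $\mu h$. ∎

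## 6 Conclusion

For softmax regression with fixed weight norm and $\varepsilon\ge1/2$, a feasibility guarantee can be strengthened to global near-optimality in polynomial time, provided the learner may randomize and leave the class. Below one half, and for small budgets, the worst-case excess is exactly $(1-2\alpha)\ln\frac1{2\varepsilon}$. When the running time must be polynomial in the norm and in $1/\alpha$, no learner has a better worst-case guarantee than fitting the unconstrained model and never being confident. These lower bounds rely on Assumption 3.1, except for SQ learners. In each regime, the optimal guarantee is reached with the budget enforced after training.

**Limitations and future work.** The results are worst-case and do not contradict ReliableNet's experiments. In particular, Algorithm 1 thresholds a multicalibrated predictor, and its guarantee need not hold for thresholded empirical risk minimization. Its polynomial running time is too large for practical use, and Corollary 4.6 does not cover ReLU networks. The optimal power of $B$ in the exponent remains between $1/2$ and $2$ for SQ learners. For $\varepsilon<1/2$ and $2\alpha(1+c)>1$, our bounds do not match.

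## A Appendix

### A.1 Random Features for Analytic Functions

Embedding analytic transfer functions in a kernel space is the idea of Shalev-Shwartz et al. (2011). We prove a multivariate version using truncations of the positive random features of Choromanski et al. (2021).

**Lemma A.1.** For $\eta,\rho\in(0,1)$, $B>0$ and $m\ge1$, set
$$
\sigma^{-2}=8B^2\ln(m/\eta),\qquad T=e^{1/\sigma^2}/\eta,\qquad M=\lceil(2T/(\rho\eta))^2\rceil .
$$
Draw $\xi_1,\dots,\xi_M$ independently from $\mathcal N(0,I_d)$, and let $\varphi_i=\varphi_{\xi_i}$, where
$$
\varphi_\xi(x)=\min\Big\{1,\ \frac1T\exp\Big(\frac{\langle\xi,x\rangle}{\sigma}-\frac{\|x\|_2^2}{2\sigma^2}\Big)\Big\}.
$$
Fix $W\in\mathbb R^{m\times d}$ with rows of norm at most $B$. Let $F_1,\dots,F_J$ be holomorphic near the tube $\{z\in\mathbb C^m:\|\operatorname{Im}z\|_\infty\le1/2\}$, bounded by $1$ on it, and real on $\mathbb R^m$. With probability at least $1-\rho/2$, there are linear combinations $\hat F_j$ of the features, each with coefficients of $\ell_1$-norm at most $T$, such that
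$$
\sum_{j=1}^J\mathbb E|F_j(WX)-\hat F_j(X)|\le4J\eta .
$$

*Proof.* Fix $F=F_j$ and $\|x\|_2\le1$. Let $\xi,\xi'$ be independent standard Gaussian vectors, and put $\zeta=\sigma W(\xi+i\xi')$. Each coordinate satisfies $\Pr\{|\zeta_l|>1/2\}\le e^{-1/(8\sigma^2B^2)}=\eta/m$. Thus $E=\{\|\zeta\|_\infty\le1/2\}$ has probability at least $1-\eta$.

Multiplication by a complex number of modulus one preserves both $E$ and the law of $\zeta$. The mean value property therefore gives
$$
\mathbb E[F(Wx+\zeta)\mathbf 1_E]=F(Wx)\Pr(E).
$$
The event $E'=\{\|\sigma W\xi'\|_\infty\le1/2\}$ contains $E$. Define
$$
\kappa(u)=\operatorname{Re}\,\mathbb E_{\xi'}\big[F(\sigma Wu+i\sigma W\xi')\mathbf 1_{E'}\big]\in[-1,1].
$$
It follows that $|\mathbb E\kappa(\xi+x/\sigma)-F(Wx)|\le2\eta$.

A Gaussian change of measure gives $\mathbb E\kappa(\xi+x/\sigma)=\mathbb E[\kappa(\xi)Z]$, where $Z=\exp(\langle\xi,x\rangle/\sigma-\|x\|_2^2/(2\sigma^2))$. Truncating $Z$ at $T$ changes this by at most $\mathbb EZ^2/T\le\eta$. Hence
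$$
\big|F(Wx)-T\,\mathbb E[\kappa(\xi)\varphi_\xi(x)]\big|\le3\eta .
$$
Take $\hat F=(T/M)\sum_i\kappa(\xi_i)\varphi_i$. At each $x$, its expected absolute deviation from its mean is at most $T/\sqrt M\le\rho\eta/2$. Integrate over $X$ and sum over $j$. By Markov's inequality, these deviations total at most $J\eta$ with probability at least $1-\rho/2$. ∎
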